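\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}
\nolinenumbers
\hideLIPIcs
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amssymb,stmaryrd}
\newcommand{\sem}[1]{{\llbracket #1 \rrbracket}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\vin}{\mathsf{in}}
\newcommand{\vout}{\mathsf{out}}

\title{An Approximate Kleene Theorem for Stochastic Languages}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}

\begin{document}
\maketitle

\begin{abstract}
Converting a finite automaton into a regular expression is one of the oldest constructions in language theory, and its exponential cost is unavoidable. Stochastic regular expressions play the same role for probability distributions over strings. In testing and verification, however, a distribution is only needed up to a small statistical error. In this paper, we study the cost of conversion when such an error is allowed.

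We prove that every $n$-state probabilistic automaton with mean word length $L$ is within $\ell_1$ distance $\varepsilon$ of a stochastic regular expression of size $|\Sigma|\,(n\log(2L/\varepsilon))^{O(\log n)}$ and star height $O(\log n)$. For automata of polynomial bit size, this is size $n^{O(\log n)}$ at exponentially small error, where the known constructions are exponential. Both parameters are optimal. Over a binary alphabet, and even at distance $1.9$, size $n^{\Omega(\log n)}$ is necessary, and star height at most $\frac13\log n$ forces size $\Omega(2^n)$. The construction rests on a separator theorem for arbitrary Markov chains, which we derive from the existence of approximately stable committees in elections.

It follows that every violated reachability bound in a Markov chain has a counterexample expression of quasi-polynomial size, and that every deterministic automaton has a quasi-polynomial regular expression for almost all of its words up to exponential length.
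\end{abstract}

\section{Introduction}
\label{sec:introduction}

Kleene's theorem says that finite automata and regular expressions describe the same languages. They are far from equally succinct. State elimination turns an $n$-state automaton into an expression of size $2^{O(n)}$ \cite{MY60}, and this is optimal even over a binary alphabet \cite{EZ76,GH08}.

Agarwal, Singh and Thakkar \cite{AST25} proposed \emph{stochastic regular expressions} (SREs) as a succinct format for sampling, approximating and testing distributions over strings, and their identity tester takes its reference distribution in this format. They support the proposal with two statements: SREs describe exactly the stochastic languages of non-negative weighted automata, and SREs are dense among all stochastic languages in the $\ell_1$ norm. Neither statement gives a small expression. This leaves the question on which succinctness depends: \emph{how large must an SRE be to approximate an $n$-state probabilistic automaton?}

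Two bounds follow from classical methods. Exact conversion costs $2^{O(n)}$. Alternatively, if the mean word length is $L$, one can discard the words longer than $2L/\varepsilon$ and describe the rest by repeated halving, at cost $n^{O(\log (2L/\varepsilon))}$. However, $L$ can be exponential in $n$ even when every transition has probability $1/2$, and then both bounds are exponential. This is the usual situation in models of rare events.

In this paper, we show that for automata of polynomial bit size the answer is $n^{\Theta(\log n)}$, at every error from $2^{-\mathrm{poly}(n)}$ to $1.9$. In particular:

\begin{enumerate}
\item We construct an $\varepsilon$-approximating SRE of size $|\Sigma|\,(n\log(2L/\varepsilon))^{O(\log n)}$ and star height $O(\log n)$ (\cref{thm:main}). No assumption is made on the transition graph, the mixing time or the ambiguity of the automaton.
\item We prove a lower bound of $n^{\Omega(\log n)}$ at $\ell_1$ distance $1.9$, the largest possible distance being $2$. The dependence on $L/\varepsilon$ is also necessary, up to a factor $\log\log\log(L/\varepsilon)$ in the exponent (\cref{thm:lower}).
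\item We prove that logarithmic star height is necessary for any subexponential approximation (\cref{thm:height}).
\item We deduce quasi-polynomial bounds for approximation in Kullback--Leibler divergence, for counterexamples in probabilistic model checking, and for ordinary regular expressions that capture almost all words of a regular language (\cref{subsec:consequences}).
\end{enumerate}

The idea of the upper bound is as follows. A general directed graph has no small separator, which is why state elimination is expensive. We show that every Markov chain has a probabilistic substitute: after deleting $O(k)$ states, no state is reached with probability above $1/2$ from more than $n/k$ states. We call the set of states from which $c$ is reached with probability above $1/2$ the \emph{basin} of $c$. A run may visit $c$ exponentially often, but it can leave the basin and come back to $c$ only a few times. We therefore truncate the number of such returns, and leave the length of the word unrestricted.

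\cref{sec:related} discusses earlier work and \cref{sec:notation} fixes notation. \cref{sec:basins} proves the separator theorem. \cref{sec:upper} gives the construction and its consequences, and \cref{sec:lower} gives the lower bounds. \cref{sec:conclusion} lists open problems.

\section{Related Work}
\label{sec:related}

Two lines of work are relevant: expressions for stochastic languages, and the size of classical regular expressions.

\subsection{Stochastic Languages}

Probabilistic versions of regular expressions were studied by Ross \cite{Ross00} and by Bollig, Gastin, Monmege and Zeitoun \cite{BGMZ12}. We use the syntax of \cite{AST25}, whose Kleene theorem and density theorem are developed further in \cite{AT25,AT26}. The density proof uses a mixture of distributions that are each supported on the powers of one word. Such a mixture needs exponentially many components already for the uniform distribution on $\{0,1\}^n$. Approximating a probabilistic source by an \emph{automaton} of a given shape is treated in \cite{SRRS19}.

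In verification, Daws \cite{Daws04} used regular expressions to evaluate Markov chains symbolically. Han, Katoen and Damman \cite{HKD09} proposed them as a compact form for counterexamples. Both obtain their expressions by state elimination.

\subsection{Size of Regular Expressions}

Ehrenfeucht and Zeiger \cite{EZ76} proved an exponential lower bound for the walks in a complete graph. Gelade and Neven \cite{GN12} carried the argument to a fixed alphabet, and Gruber and Holzer \cite{GH08} obtained $2^{\Omega(n)}$ for binary deterministic automata by relating size to star height and graph separators. Hrube\v{s} and Wigderson \cite{HW15} proved an exponential bound for non-commutative rational formulas that invert a matrix. For \emph{finite} languages the cost is $n^{\Theta(\log n)}$, by repeated halving \cite{Sav70,EKSW05} and a lower bound of Gruber and Johannsen \cite{GJ08}.

All of these results concern exact descriptions. We know of no earlier subexponential bound for approximating general probabilistic automata by expressions. The exact lower bounds do not apply to approximations, which may omit most words of the language and also generate words outside it.

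We borrow several ingredients. Our lower bounds use the order-swapping encoding of \cite{GN12}, the separator viewpoint of \cite{GH08}, and recursively defined words in the style of \cite{EZ76}. The committee theorem behind our separators is due to Jiang, Munagala and Wang \cite{JMW20}, who build on \cite{CJMW20}. Our basins resemble the valleys of metastability theory \cite{BdH15}, although we need neither reversibility nor a separation of time scales.

\section{Preliminaries and Notation}
\label{sec:notation}

A \emph{stochastic language} is a probability distribution on the set $\Sigma^+$ of non-empty words over a finite alphabet $\Sigma$. We write $\|P-Q\|_1=\sum_w|P(w)-Q(w)|$. Logarithms are in base $2$, and a \emph{factor} of a sequence is a contiguous subsequence.

\begin{definition}[Probabilistic Automaton]
A probabilistic automaton has a set $V$ of $n$ states, an initial state $q_0\in V$, an extra terminal state $\bot$, and for each $x\in V$ a probability distribution $p(x,\cdot,\cdot)$ on $\Sigma\times(V\cup\{\bot\})$. We require that $\bot$ is reachable from every state. The automaton starts in $q_0$, and in state $x$ it emits $\sigma$ and moves to $y$ with probability $p(x,\sigma,y)$. It generates the law $P$ of the word emitted on the way to $\bot$. Its \emph{mean length} is $\sum_w|w|P(w)$.
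\end{definition}

A stochastic language given by a non-negative weighted automaton has this form with one more state. Add a single initial state and a terminal state, remove useless states, and multiply the weight of each transition from $x$ to $y$ by $Z(y)/Z(x)$, where $Z(x)$ is the total weight of the paths from $x$ to $\bot$ (see also \cite{AT26}).

\begin{example}\label{ex:heads}
Let $V=\{0,\dots,n-1\}$, $q_0=0$ and $\bot=n$. State $i$ emits $a$ and moves to $i+1$, or emits $b$ and moves to $0$, each with probability $1/2$. The mean length is $2^{n+1}-2$.
\end{example}

\begin{definition}[Stochastic Regular Expression \cite{AST25}]
SREs are given by
\[
r::=\delta_\sigma\mid \alpha r_1+(1-\alpha)r_2\mid r_1\cdot r_2\mid r^*_\alpha
\qquad(\sigma\in\Sigma,\ 0<\alpha<1).
\]
The stochastic language $\sem r$ is, respectively, the point mass on $\sigma$, the mixture, the law of the concatenation of independent samples, and the law of the concatenation of $k\ge1$ independent samples, where $k$ has probability $\alpha(1-\alpha)^{k-1}$. The \emph{size} of $r$ is the number of leaves of its syntax tree. Its \emph{star height} is the largest number of nested stars.
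\end{definition}

Since $(r^*_\alpha)^*_\beta$ and $r^*_{\alpha\beta}$ have the same semantics, we assume that no star is applied directly to a star. An SRE of size $s$ then has fewer than $4s$ nodes.

The states of an automaton follow the Markov chain $M(x,y)=\sum_\sigma p(x,\sigma,y)$. The \emph{weight} of a path is the product of its transition probabilities, and $\wt(X)$ is the total weight of a set $X$ of paths. The paths from $x$ to $y$ have finite total weight, because all states in $V$ are transient.

\begin{definition}[Path Expression]
A path expression from $x$ to $y$ denotes a set of non-empty paths from $x$ to $y$. It is built from single transitions of positive probability by union, concatenation and iteration $X^+=\bigcup_{k\ge1}X^k$, always with matching endpoints. It is \emph{unambiguous} if no path has two derivations. Size and star height are defined as for SREs. We also allow the empty set, which is removed from larger expressions by the usual simplifications.
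\end{definition}

\begin{lemma}\label{lem:convert}
Let $X\neq\emptyset$ be an unambiguous path expression from $q_0$ to $\bot$ of size $s$. There is an SRE $r$ of size at most $|\Sigma|s$, and of no larger star height, such that $\sem r$ is the law of the emitted word conditioned on the path lying in $X$. In particular, $\|P-\sem r\|_1\le2(1-\wt(X))$.
\end{lemma}

\begin{proof}
For each subexpression $Y$ we describe the word emitted along a path drawn from $Y$ in proportion to its weight. A transition $(x,y)$ becomes the mixture of the $\delta_\sigma$ with coefficients $p(x,\sigma,y)/M(x,y)$. A union $Y_1\cup Y_2$ becomes a mixture with coefficients proportional to $\wt(Y_1)$ and $\wt(Y_2)$. A concatenation becomes a product. For an iteration, unambiguity gives $\sum_k\wt(Y)^k=\wt(Y^+)<\infty$. Hence $\wt(Y)<1$, and we use the star with $\alpha=1-\wt(Y)$.
\end{proof}

\section{Basins and Separators in Finite State Models}
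\label{sec:basins}

\subsection{Passages and Basins}

\begin{definition}[Passage]
Let $U\subseteq V$. A \emph{$U$-passage} is a path $z_0z_1\cdots z_k$ with $k\ge1$ such that $z_1,\dots,z_{k-1}\in U$ and $z_k\notin U$. The first state $z_0\in V$ is arbitrary.
\end{definition}

Almost every run from a state $x$ begins with exactly one $U$-passage, which we call the \emph{random $U$-passage from $x$}. The $\emptyset$-passages are the single transitions. The $V$-passages from $q_0$ are the complete runs.

\begin{definition}[Basin]
For $x,c\in U$, let $h_U(x,c)$ be the probability that the chain started at $x$ visits $c$ before leaving $U$, with $h_U(c,c)=1$. The \emph{basin} of $c$ in $U$ is
\[
B_U(c)=\{x\in U: h_U(x,c)>1/2\}.
\]
For integers $a,b\ge0$, the set $U$ has \emph{type} $(a,b)$ if $|U|\le2^a$ and $|B_U(c)|\le2^{a-b}$ for all $c\in U$.
\end{definition}

Every set of at most $2^a$ states has type $(a,0)$. Since $c\in B_U(c)$, a set of type $(a,b)$ with $b>a$ is empty.

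\begin{example}
In \cref{ex:heads} with $n\ge2$, the basin of $0$ in $V$ is $\{0,\dots,n-2\}$. In $V\setminus\{0\}$ every basin is a single state.
\end{example}

\subsection{Finding Separators via Stable Committees}

For a finite sequence $\omega$ over a set $U$ and for $S\subseteq U$, let $\hit(S)$ be the first position of $\omega$ that holds an element of $S$, or $\infty$ if there is none. We write $\hit(c)$ for $\hit(\{c\})$. One may view $\omega$ as a voter who ranks the candidates in $U$ by first occurrence. The next lemma gives a small committee such that few voters prefer any one outsider to all of its members. A proof is included in \cref{app:proofs}.

\begin{lemma}[Jiang, Munagala and Wang \cite{JMW20}]\label{lem:committee}
Let $\omega$ be a random finite sequence over a finite set $U$, and let $0<\nu\le1$. There is $S\subseteq U$ with $|S|\le24/\nu$ such that $\Pr[\hit(c)<\hit(S)]\le\nu$ for every $c\in U$.
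\end{lemma}

\begin{theorem}[Separators for Markov Chains]\label{thm:separator}
Let $U\subseteq V$ with $|U|\le2^a$, and let $b\ge1$. There is $S\subseteq U$ with $|S|\le48\cdot2^b$ such that $U\setminus S$ has type $(a,b)$.
\end{theorem}

\begin{proof}
Assume $U\ne\emptyset$. Start the chain at a uniformly random state of $U$, and let $\omega$ be the sequence of states visited before it leaves $U$. Take $S$ from \cref{lem:committee} with $\nu=2^{-b-1}$. For every $c\in U\setminus S$,
\[
\frac{|B_{U\setminus S}(c)|}{2|U|}\le\frac1{|U|}\sum_{x\in U\setminus S}h_{U\setminus S}(x,c)=\Pr[\hit(c)<\hit(S)]\le2^{-b-1}.\qedhere
\]
\end{proof}

\section{Succinct Approximations for Stochastic Languages}
\label{sec:upper}

Fix an automaton with $n\ge2$ states and a parameter $0<\delta<1$. Let $t$ be the least power of two with $t\ge n\lceil\log(n/\delta)\rceil$. A \emph{family for $U$} consists of unambiguous path expressions $G(x,y)$, for all $x\in V$ and $y\notin U$, such that $G(x,y)$ contains only $U$-passages from $x$ to $y$. These passages are \emph{kept}, and all other $U$-passages are \emph{lost}. The size and star height of a family are the maxima over its members. We want a small family for $V$ that loses little probability.

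\subsection{Reducing Passages to Smaller Sets}

We use two ways of building a family from families for smaller sets.

\subparagraph*{The star step.} This is the classical step of state elimination. Let $v\in U$ and let $G'$ be a family for $U\setminus\{v\}$. Put
\begin{equation}\label{eq:star}
G(x,y)=G'(x,y)\ \cup\ G'(x,v)G'(v,y)\ \cup\ G'(x,v)G'(v,v)^+G'(v,y).
\end{equation}
A $U$-passage splits uniquely at its interior visits to $v$. Hence $G$ is a family for $U$, and it keeps a passage exactly when $G'$ keeps all its pieces. The size grows by a factor of at most $6$, and the star height by at most $1$.

\subparagraph*{The basin step.} Let $S\subseteq U$. A \emph{round} from $c\in S$ is a $B_U(c)$-passage from $c$, followed by a $(U\setminus S)$-passage if the first passage ends in $U\setminus S$. A round thus ends in $S$ or outside $U$. Reading from left to right, every $U$-passage splits uniquely into one $(U\setminus S)$-passage followed by zero or more rounds.

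\begin{lemma}\label{lem:rounds}
For every $x\in V$, the random $U$-passage from $x$ has more than $t$ rounds with probability at most $\delta$.
\end{lemma}

\begin{proof}
Fix $c\in S$. The first part of a round from $c$ ends at a state outside $B_U(c)$. Another round from $c$ can occur only if this state is in $U$ and the chain then visits $c$ before leaving $U$. By the strong Markov property and the definition of a basin, this has conditional probability at most $1/2$. So more than $j$ rounds start at $c$ with probability at most $2^{-j}$. Take $j=\lceil\log(n/\delta)\rceil$ and a union bound over $c$.
\end{proof}

Let $G'$ be a family for $U\setminus S$, and for each $c\in S$ let $G_c$ be a family for $B_U(c)$. Set $G_c(c,y)=\emptyset$ for $y\in B_U(c)$. For $c\in S$ and $y\notin U\setminus S$, we describe sequences of $i$ rounds from $c$ to $y$ by
\begin{align*}
R_1(c,y)&=G_c(c,y)\ \cup\bigcup_{z\in U\setminus S}G_c(c,z)\,G'(z,y),\\
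R_i(c,y)&=\bigcup_{c'\in S}R_{\lceil i/2\rceil}(c,c')\,R_{\lfloor i/2\rfloor}(c',y)\qquad(i\ge2).
\end{align*}
The second union ranges only over $S$, and this is the source of the saving. For $x\in V$ and $y\notin U$, put
\begin{equation}\label{eq:basin}
G(x,y)=G'(x,y)\ \cup\ \bigcup_{c\in S}G'(x,c)\Big(\bigcup_{i=1}^tR_i(c,y)\Big).
\end{equation}

\begin{lemma}\label{lem:basin}
\cref{eq:basin} defines a family for $U$. It keeps a passage exactly when there are at most $t$ rounds and every piece is kept by the corresponding family $G'$ or $G_c$. It adds no stars. If $G'$ and all $G_c$ have size at most $s$, and $|S|\le48\cdot4^b$ with $b\ge1$, then $G$ has size at most $t^{14b}s$.
\end{lemma}

\begin{proof}
A derivation of a path in \cref{eq:basin} displays its splitting into an initial passage and rounds. This splitting is unique, and it determines the choice at every new union. This proves the first two claims, and the third is clear.

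Let $k=\max(1,|S|)$, so that $k\le n\le t$. The size of $R_1(c,y)$ is at most $(2n+1)s\le3ts$. By induction, the size of $R_i(c,y)$ is at most $(2k)^{\lceil\log i\rceil}\cdot3ts$. So $G(x,y)$ has size at most
\[
(1+k)s+kt\,(2k)^{\log t}\cdot3ts\ \le\ 4t^3\,t^{\log(2k)}s\ \le\ t^{5}\,t^{7+2b}s\ \le\ t^{14b}s.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:keep} combines the two steps. The star step is applied only to a constant number of states at a time. The basin step uses a large separator only when the basins are correspondingly small.

\begin{algorithm}
\caption{$\textsc{Keep}(U,a,b)$}
\label{alg:keep}
\DontPrintSemicolon
\KwIn{A set $U\subseteq V$ of type $(a,b)$}
\KwOut{A family for $U$}
\uIf{$b>a$}{
  \Return the family of all single transitions \tcp*{$U$ is empty}
}
\uElseIf{$b=0$}{
  Choose $S\subseteq U$ with $|S|\le96$ such that $U\setminus S$ has type $(a,1)$\;
  $G'\gets\textsc{Keep}(U\setminus S,a,1)$\;
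  \Return the result of adding the states of $S$ one at a time by \cref{eq:star}\;
}
\Else{
  Choose $S\subseteq U$ with $|S|\le48\cdot4^b$ such that $U\setminus S$ has type $(a,2b)$\;
  $G'\gets\textsc{Keep}(U\setminus S,a,2b)$\;
  $G_c\gets\textsc{Keep}(B_U(c),a-b,0)$ for each $c\in S$\;
  \Return the family of \cref{eq:basin}\;
}
\end{algorithm}

\subsection{Correctness and Analysis}

\begin{theorem}[Approximate Kleene Theorem]\label{thm:main}
Let $P$ be generated by a probabilistic automaton with $n\ge2$ states and mean length $L$, and let $0<\varepsilon\le1$. There is an unambiguous path expression from $q_0$ to $\bot$ of weight at least $1-\varepsilon/2$, size $(n\log(2L/\varepsilon))^{O(\log n)}$ and star height $O(\log n)$. Consequently, there is an SRE $r$ of size
\[
|\Sigma|\cdot\big(n\log(2L/\varepsilon)\big)^{O(\log n)}
\]
and star height $O(\log n)$ such that $\|P-\sem r\|_1\le\varepsilon$ and $\sem r(w)\le P(w)/(1-\varepsilon/2)$ for all $w$. The implied constants are absolute.
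\end{theorem}

\begin{proof}
Run $\textsc{Keep}(V,\lceil\log n\rceil,0)$. The sets $S$ exist by \cref{thm:separator}. Every call receives a set of the stated type; in particular $|B_U(c)|\le2^{a-b}$ because $U$ has type $(a,b)$. Give a call the potential
\[
\Phi(a,b)=2a-b+1.
\]
Then $\Phi(a,1)=\Phi(a,0)-1$, and for $1\le b\le a$,
\[
\Phi(a,2b)=\Phi(a-b,0)=\Phi(a,b)-b.
\]
Every call has $b\le\max(1,2a)$, so its potential is non-negative and the recursion terminates. We show by induction that the family returned by a call of potential $\Phi$ has the following properties.
\begin{enumerate}
\item Its size is at most $t^{250\Phi}$ and its star height is at most $96\Phi$.
\item For every $x\in V$, the random $U$-passage $\pi$ from $x$ is lost with probability at most $\delta\,\Phi\,\E|\pi|$, where $|\pi|$ is the number of transitions.
\end{enumerate}
Both hold when $b>a$, since then the size is at most $1$ and nothing is lost.

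For (1), a call with $b=0$ multiplies the size by at most $6^{96}\le t^{250}$ and adds at most $96$ to the star height, while the potential drops by $1$. A call with $1\le b\le a$ multiplies the size by at most $t^{14b}$ and adds no stars, while the potential drops by $b$.

For (2), in either case $\pi$ is split into pieces $\pi_1,\pi_2,\dots$, each governed by a recursive call of potential at most $\Phi-1$. Put $|\pi_i|=0$ if there is no $i$th piece. Each piece starts at a stopping time, and the past determines which call governs it. Given the past, the piece is the random passage from its first state for the set of that call. By induction,
\[
\Pr[\pi_i\text{ exists and is lost}]\le\delta(\Phi-1)\,\E|\pi_i|.
\]
The passage $\pi$ is lost only if a piece is lost or, in a basin step, it has more than $t$ rounds. We have $\sum_i|\pi_i|=|\pi|\ge1$. By \cref{lem:rounds}, the probability of loss is at most $\delta(\Phi-1)\E|\pi|+\delta\le\delta\,\Phi\,\E|\pi|$.

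The first call has potential $\Phi_0=2\lceil\log n\rceil+1$. Choose $\delta=\varepsilon/(2\Phi_0L)$, so that $t=O(n\log(nL/\varepsilon))$. Then $G(q_0,\bot)$ is the required path expression, and \cref{lem:convert} gives the SRE.
\end{proof}

\subsection{Consequences}
\label{subsec:consequences}

The following corollaries are proved in \cref{app:proofs}. The \emph{bit size} of an automaton with rational probabilities is the length of its binary description. The first corollary removes $L$ from the bound and makes the construction effective.

\begin{corollary}[Effective Conversion]\label{cor:bits}
Given an automaton for $P$ with $n\ge2$ states and bit size $N$, and $0<\varepsilon\le1$, a randomised algorithm computes an SRE $r$ with $\|P-\sem r\|_1\le\varepsilon$ and star height $O(\log n)$. The size of $r$ and the expected running time are $(N\log(2/\varepsilon))^{O(\log n)}$. The same holds with the guarantee $D_{\mathrm{KL}}(P\,\|\,\sem r)\le\varepsilon$.
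\end{corollary}

Since exponentially small errors are affordable, we also obtain a statement with no error parameter. A counterexample to the claim that a target state is reached with probability at most $\theta$ is a set of paths, each ending at its first visit to the target, of total weight greater than $\theta$ \cite{HKD09}.

\begin{corollary}[Succinct Counterexamples]\label{cor:counter}
Suppose that a rational Markov chain reaches a target state, different from its initial state, with probability greater than $\theta$. If the chain and $\theta$ have total bit size $N$, then some counterexample has an unambiguous path expression of size $N^{O(\log N)}$. Size $N^{\Omega(\log N)}$ is sometimes necessary.
\end{corollary}

The last corollary concerns ordinary regular expressions.

\begin{corollary}[Kleene's Theorem for Almost All Words]\label{cor:dfa}
Let $\mathcal A$ be a deterministic automaton with $n\ge2$ states over a fixed alphabet, and let $\ell\ge2$ and $0<\varepsilon\le1$. There is a regular expression of size $(n\log(\ell/\varepsilon))^{O(\log n)}$ that matches only words accepted by $\mathcal A$, and matches at least a $1-\varepsilon$ fraction of the accepted words of length at most $\ell$.
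\end{corollary}

\section{Lower Bounds for Stochastic Regular Expressions}
\label{sec:lower}

In this section $\Sigma=\{0,1\}$ and $n$ is sufficiently large. Let $m=2^k$ be the largest power of two with $(4k+3)m^2+1\le n$. Then $m=\Theta(\sqrt{n/\log n})$, and in particular $m\ge n^{2/5}$. We call the elements of $\{0,1\}^k$ \emph{colours}. For a colour $x$, let $e(x)$ be $x$ with a $0$ inserted after each bit.

\begin{definition}[Valid Word]
Put $x_0=0^k$. The \emph{valid word} with colour sequence $x_1\cdots x_K$, where $K\ge1$, is the concatenation of the blocks
\[
e(x_i)\;110\;e(x_{i-1})\qquad(i=1,\dots,K).
\]
For $T\ge2$, let $P_T$ be the law of the valid word with independent uniform colours, where $K$ is independent of the colours and geometric with mean $T$.
\end{definition}

An automaton for $P_T$ stores $x_{i-1}$, $x_i$ and the position in the block. It has at most $n$ states and mean length $(4k+3)T$.

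\subsection{Reducing Approximation to Tracing}

In a valid word, the factor $11$ occurs only at the start of a marker $110$. Let $u$ be a prefix of a valid word. Its \emph{stage} is the number $i$ of markers that start in $u$, which depends only on $|u|$. Its \emph{pending colour} is $\psi(u)=x_i$, which is determined by $u$. For any word $v$, put $\kappa(v)=x$ if the first occurrence of $11$ in $v$ begins a factor $110\,e(x)$. Otherwise $\kappa(v)$ is undefined. If $uv$ is a valid word with $K$ blocks and $u$ has stage $i$, then
\begin{equation}\label{eq:decode}
\kappa(v)=\psi(u)\ \text{ if } i<K,\qquad \kappa(v)\text{ is undefined if } i=K.
\end{equation}

Fix an SRE $r$ of size $s$. Following Thompson \cite{Tho68}, we view it as a Markov chain with two vertices $\vin(g)$ and $\vout(g)$ for each node $g$ of the syntax tree.
\begin{itemize}
\item A leaf $\delta_\sigma$ has an edge $\vin(g)\to\vout(g)$ that emits $\sigma$.
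\item A mixture has edges $\vin(g)\to\vin(g_j)$, with the mixture probabilities, and $\vout(g_j)\to\vout(g)$, for its children $g_1,g_2$.
\item A product has edges $\vin(g)\to\vin(g_1)$, $\vout(g_1)\to\vin(g_2)$ and $\vout(g_2)\to\vout(g)$.
\item A star has an edge $\vin(g)\to\vin(g_1)$, an edge $\vout(g_1)\to\vout(g)$ of probability $\alpha$, and a \emph{back edge} $\vout(g_1)\to\vin(g_1)$ of probability $1-\alpha$.
\end{itemize}
There are fewer than $8s$ vertices, and the run between the two vertices of the root emits a word with law $\sem r$. Let $Y_z$ be the random word emitted from the vertex $z$ onwards. Assign to $z$ a colour $\chi(z)$ that maximises $\Pr[\kappa(Y_z)=\chi(z)]$.

\begin{definition}[Traceable Sequence]
A walk in this graph \emph{traces} a colour sequence $y_1\cdots y_\ell$ if the colours of its vertices form a word in $y_1^+\cdots y_\ell^+$. A sequence is \emph{traceable} if some walk traces it.
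\end{definition}

\begin{lemma}\label{lem:trace}
Let $E$ be the set of valid words whose colour sequence has seven untraceable factors, any two of them separated by at least one colour. Let $E'$ be the set of valid words for which $x_1\cdots x_{K-1}$ has an untraceable factor, and let $I$ be the set of invalid words. Then $\sem r(E)\le1/64$ and $\sem r(E')\le\sem r(I)$.
\end{lemma}

\begin{proof}
Say that the run \emph{errs} at a given time if its output $u$ so far is a prefix of a valid word and its current vertex $z$ has $\chi(z)\ne\psi(u)$. By the choice of $\chi(z)$, at such a time
\begin{equation}\label{eq:err}
\Pr[\kappa(Y_z)=\psi(u)]\le\Pr[\kappa(Y_z)=\chi(z)],\quad\text{and hence}\quad\Pr[\kappa(Y_z)=\psi(u)]\le\tfrac12.
\end{equation}
If a run emits a valid word and does not err in stages $i,\dots,j$, then this part of the run traces $x_i\cdots x_j$. So the run errs during every untraceable factor.

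Let $\tau_1$ be the time of the first error, and let $\tau_{j+1}$ be the time of the first error at least two stages after $\tau_j$. If the output lies in $E$, then $\tau_7<\infty$. Suppose that the output $u$ at time $\tau_j$ has stage $i$ and that $\tau_{j+1}<\infty$. The output at time $\tau_{j+1}$ is a prefix of a valid word and contains all of block $i+1$. So the word emitted after $\tau_j$ is decoded by $\kappa$ to $\psi(u)$. By \cref{eq:err} and the strong Markov property, $\Pr[\tau_{j+1}<\infty]\le\frac12\Pr[\tau_j<\infty]$. Therefore $\sem r(E)\le2^{-6}$.

For the second claim, let $u$, $z$ and $Y$ be the output so far, the vertex and the remaining output at time $\tau_1$. If the output lies in $E'$, then $\tau_1$ falls in a stage below $K$, so $\kappa(Y)=\psi(u)$. If instead $\tau_1<\infty$ and $\kappa(Y)=\chi(z)$, then the output is invalid by \cref{eq:decode}. The first inequality in \cref{eq:err} now gives $\sem r(E')\le\sem r(I)$.
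\end{proof}

\begin{lemma}\label{lem:far}
Suppose that a fraction $\gamma>0$ of the colour sequences of length $\ell$ is untraceable. Then $\|P_T-\sem r\|_1>1.9$ for every $T\ge10^5\ell/\gamma$, and $\|P_2-\sem r\|_1\ge\gamma2^{-\ell}$.
\end{lemma}

\begin{proof}
Let $J=\lceil200/\gamma\rceil$. Among the first $J(\ell+1)$ colours, take $J$ windows of length $\ell$ separated by single colours. The number of untraceable windows is binomial with mean at least $200$. By Chebyshev's inequality it is below $7$ with probability at most $200/193^2<0.01$. Also $\Pr[K<J(\ell+1)]\le J(\ell+1)/T\le0.01$. Hence $P_T(E)\ge0.98$, and $\|P_T-\sem r\|_1\ge2(0.98-1/64)>1.9$.

For the second claim, $P_2(E')\ge\gamma\Pr[K>\ell]=\gamma2^{-\ell}$ and $P_2(I)=0$. So
\[
\|P_2-\sem r\|_1\ge P_2(E')-\sem r(E')+\sem r(I)\ge\gamma2^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Bounds on the Size}

Call every non-empty colour sequence \emph{$1$-deep}. Call a sequence \emph{$(d+1)$-deep} if, for every colour $x$, it has a $d$-deep factor in which $x$ does not occur.

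\begin{example}\label{ex:deep}
A sequence of $2^d-1$ distinct colours is $d$-deep, since avoiding one colour leaves a factor of length $2^{d-1}-1$. For a second example, put $\zeta_{\{x\}}=x$. For a larger set $A$ of colours, let $\zeta_A$ be the concatenation of the $\zeta_{A\setminus\{x\}}$ over all $x\in A$. If $|A|=d$, then by induction $\zeta_A$ is $d$-deep, has length $d!$, and uses exactly the colours in $A$.
\end{example}

\begin{lemma}\label{lem:family}
There is a collection $\mathcal F$ of at most $(8s)^3$ sets of colours such that, for every $d$, each traceable $d$-deep sequence uses all colours of some $d$-element member of $\mathcal F$.
\end{lemma}

\begin{proof}
We arrange the vertices in an auxiliary rooted tree. Choose a node $g$ of the syntax tree whose removal leaves components of at most half its size. Make $\vin(g)$ the root and $\vout(g)$ its child. Below $\vout(g)$, attach the trees built in the same way from the components. The syntax tree has fewer than $4s$ nodes, so each branch of the auxiliary tree has at most $2\log(8s)$ vertices. Call a subset of a branch a \emph{chain}. There are at most $8s\cdot(8s)^2$ chains, and we let $\mathcal F$ consist of their colour sets.

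Every edge of the graph joins vertices that belong to equal or adjacent syntax nodes. So one of its ends is an ancestor of the other in the auxiliary tree. It follows that, in any walk, a visited vertex of least depth is an ancestor of all the other visited vertices.

We claim that a walk tracing a $d$-deep sequence visits a chain of $d$ vertices with distinct colours. This is clear for $d=1$. For $d>1$, let $z$ be the visited vertex of least depth. Some $(d-1)$-deep factor avoids $\chi(z)$, and a subwalk traces it. By induction, the subwalk visits a chain of $d-1$ vertices with distinct colours, none of which is $\chi(z)$. Adding $z$ proves the claim, and hence the lemma.
\end{proof}

\begin{theorem}[Lower Bounds on Size]\label{thm:lower}
There is $c>0$ such that, for all large $n$, each of the following holds for some stochastic language $P$ generated by an automaton with at most $n$ states over $\{0,1\}$.
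\begin{enumerate}
\item The mean length is at most $n$, the probabilities have $O(\log n)$ bits, and every SRE $r$ with $\|P-\sem r\|_1\le1.9$ has size at least $n^{c\log n}$.
\item Let $L\ge n$ and $0<\varepsilon\le1.9$ be given, and suppose that $\lambda=\log\log(L/\varepsilon)$ lies between $\log n$ and $n^{1/5}$. The mean length is at most $L$, and every SRE $r$ with $\|P-\sem r\|_1\le\varepsilon$ has size at least $n^{c\lambda/\log\lambda}$.
\item Every SRE $r$ with $\|P-\sem r\|_1\le1.9$ has size at least $2^{c\sqrt{n/\log n}}$. Here the mean length is unrestricted.
\item The probabilities have $O(\log n)$ bits, and every SRE $r$ with $\sem r=P$ has size at least $2^{c\sqrt{n/\log n}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), take $P=P_m$, $d=\lfloor k/3\rfloor$ and $\ell=2^d-1\le m^{1/3}$. A random sequence of length $\ell$ repeats a colour with probability at most $\ell^2/m\le1/4$, and otherwise it is $d$-deep. It uses all colours of a fixed $d$-element set with probability at most $(\ell/m)^d\le m^{-2d/3}$. Suppose that $(8s)^3\le m^{2d/3}/4$. By \cref{lem:family}, at least half of the sequences are untraceable. Since $m\ge2\cdot10^5\ell$, \cref{lem:far} gives $\|P-\sem r\|_1>1.9$. So an SRE within distance $1.9$ has $s=m^{\Omega(d)}=n^{\Omega(\log n)}$.

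For the other parts, let $1\le d\le m$ and $\ell=d!$, and suppose that $(8s)^3<\binom md$. Some $d$-element set $A$ is not in $\mathcal F$, so $\zeta_A$ is untraceable and $\gamma\ge m^{-\ell}$. We have $m^{2\ell}\ge10^5\ell m^\ell$, so \cref{lem:far} gives
\begin{equation}\label{eq:both}
\|P_{m^{2\ell}}-\sem r\|_1>1.9\qquad\text{and}\qquad\|P_2-\sem r\|_1>m^{-3\ell}.
\end{equation}
Taking $d=m/2$, for which $\binom md=2^{\Omega(m)}$, proves (3) and (4).

For (2), take $d=\lfloor\lambda/(2\log\lambda)\rfloor$. Then $\ell\le\lambda^d\le2^{\lambda/2}$ and $6\log m\le\sqrt n\le2^{\lambda/2}$. Hence $m^{6\ell}\le2^{2^\lambda}=L/\varepsilon$, so $L\ge m^{3\ell}$ or $\varepsilon\le m^{-3\ell}$. In the first case take $P=P_{m^{2\ell}}$, whose mean length is at most $m^{3\ell}$. In the second take $P=P_2$, whose mean length is at most $n$. By \cref{eq:both}, an SRE within distance $\varepsilon$ has $(8s)^3\ge\binom md$. Since $d\le n^{1/5}\le\sqrt m$, we have $\binom md\ge m^{d/2}$, and the bound follows.
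\end{proof}

\subsection{Trade-offs between Size and Star Height}

The approximations of \cite{AST25} have star height one, and truncation gives star height zero. We show that neither shape can be succinct.

\begin{theorem}[Lower Bound on Star Height]\label{thm:height}
For all large $n$, there is an automaton over $\{0,1\}$ with at most $n$ states and probabilities of $O(n\log n)$ bits whose stochastic language $P$ has the following property. Every SRE $r$ of star height at most $\frac13\log n$ with $\|P-\sem r\|_1\le1.9$ has size greater than $2^n/10^5$.
\end{theorem}

\begin{proof}
The automaton emits a valid word with $x_1=0^k$. After block $i$, it independently draws $J_i\in\{0,\dots,k+1\}$ with $\Pr[J_i\ge j]=2^{-nj}$. If $J_i=k+1$, it stops. Otherwise $x_{i+1}$ is $x_i$ with bit $J_i$ flipped, where $J_i=0$ means no change. Let $r$ have size $s\le2^n/10^5$ and star height at most $\frac13\log n$, which is less than $k-1$.

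Cut the colour sequence after each $i$ with $J_i>j$, and call the parts \emph{$j$-epochs}. The whole sequence is one $k$-epoch. For $1\le j\le k$, a $j$-epoch consists of a geometric number of $(j-1)$-epochs, with mean $2^n$. Bit $j$ is constant on each of them and alternates between them. Their internal sequences of draws are independent, identically distributed, and independent of their number.

Call every $0$-epoch \emph{rich}. Call a $j$-epoch rich if it contains $8s$ disjoint pairs of consecutive rich $(j-1)$-epochs. By induction, a $j$-epoch is rich with probability at least $0.99$. Indeed, it has fewer than $400s$ parts with probability at most $400s/2^n\le0.004$. Among $200s$ independent pairs, the number with two rich members has mean at least $196s$ and variance at most $4s$. By Chebyshev's inequality it is below $8s$ with probability less than $0.001$.

We need one fact about closed walks. List the vertices in depth-first order, with $\vin(g)$ before the subtree of $g$ and $\vout(g)$ after it. Only back edges go backwards in this order. So the earliest vertex of a closed walk is entered by a back edge, and it is $\vin(h)$ for the body $h$ of some star. The walk never passes $\vout(h)$: the intervals of subtrees are nested or disjoint, so a back edge returning from beyond $\vout(h)$ would land before $\vin(h)$. Thus a closed walk uses the back edge of some star and stays inside the body of that star.

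We claim that a walk tracing a rich $j$-epoch uses the back edges of $j$ nested stars. There is nothing to prove for $j=0$. For $j\ge1$, the walk starts two of the $8s$ pairs at the same vertex, since there are fewer than $8s$ vertices. So a closed subwalk covers a whole pair. It uses the back edge of a star with body $h$ and stays inside $h$. The two members of the pair differ in bit $j$, so one of them avoids the colour $\chi(\vin(h))$. The subwalk tracing that member lies inside $h$ and does not use this back edge. By induction it uses the back edges of $j-1$ nested stars within $h$, which proves the claim.

Hence every rich $(k-1)$-epoch is untraceable. If the whole sequence is rich, then the first members of seven of its pairs show that the word lies in the set $E$ of \cref{lem:trace}. Therefore $\|P-\sem r\|_1\ge2(0.99-1/64)>1.9$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

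We have determined how succinctly stochastic regular expressions approximate probabilistic automata of polynomial bit size. Exact conversion can require size $2^{n^{\Omega(1)}}$. An exponentially small error brings the worst-case size down to $n^{\Theta(\log n)}$, and raising the error to $1.9$ saves at most a constant factor in the exponent. Star height $\Theta(\log n)$ is necessary and sufficient for this size.

\subsection*{Future Work}

\begin{enumerate}
\item When $\lambda=\log\log(L/\varepsilon)$ grows faster than $\log n$, our bounds are $n^{\Omega(\log n+\lambda/\log\lambda)}$ and $n^{O(\lambda)}$, for $\lambda\le n^{1/5}$. We have not closed this gap.
\item The constants in our exponents are large. It would be useful to know whether orders based on basins improve state elimination in practice.
\item The construction needs non-negative weights. We do not know whether it extends to stochastic languages of automata with signed weights, or whether \cref{cor:dfa} extends to nondeterministic automata.
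\end{enumerate}

\appendix

\section{Supplementary Proofs}
\label{app:proofs}

\begin{proof}[Proof of \cref{lem:committee}]
We follow the minimax argument of \cite{CJMW20} and the iterated rounding of \cite{JMW20}. Let $k\ge0$, and draw $c,c_1,\dots,c_k$ independently from any distribution on $U$. At most one of them is hit strictly before all the others. By symmetry, for every fixed $\omega$,
\begin{equation}\label{eq:symmetry}
\Pr\big[\hit(c)<\hit(\{c_1,\dots,c_k\})\big]\le\frac1{k+1}.
\end{equation}
Let $\mu$ be a finite measure on sequences, of total mass $|\mu|$. Apply the minimax theorem to the finite game in which one player picks a set $S$ of size at most $k$, the other picks $c$, and the payoff is $\mu\{\hit(c)<\hit(S)\}$. By \cref{eq:symmetry}, there is a distribution $\Delta$ on such sets with
\[
\E_{S\sim\Delta}\,\mu\{\hit(c)<\hit(S)\}\le\frac{|\mu|}{k+1}\qquad\text{for all }c\in U.
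\]
Let $f(\omega)$ be a median of $\hit(S)$ under $\Delta$. Since $\hit(S)\ge f(\omega)$ with probability at least $1/2$, we get $\mu\{\hit(c)<f\}\le2|\mu|/(k+1)$ for all $c$. Since also $\hit(S)\le f(\omega)$ with probability at least $1/2$, some set $S'$ of size at most $k$ has $\hit(S')\le f$ on a set $\Omega$ of mass at least $|\mu|/2$. Hence
\[
\mu\big(\Omega\cap\{\hit(c)<\hit(S')\}\big)\le\frac{2|\mu|}{k+1}\qquad\text{for all }c\in U.
\]

Let $\mu_0$ be the law of $\omega$. For $i=0,1,\dots$, apply this to $\mu_i$ with $k_i=\lfloor(6/\nu)(3/4)^i\rfloor$ to obtain $S_i$ and $\Omega_i$. Let $\mu_{i+1}$ be the restriction of $\mu_i$ to the complement of $\Omega_i$, so that $|\mu_i|\le2^{-i}$. The set $S=\bigcup_iS_i$ has size at most $\sum_ik_i\le24/\nu$, and for every $c$,
\[
\Pr[\hit(c)<\hit(S)]\le\sum_{i\ge0}\frac{2\cdot2^{-i}}{k_i+1}\le\frac\nu3\sum_{i\ge0}\Big(\frac23\Big)^i=\nu.\qedhere
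\]
\end{proof}

\begin{proof}[Proof of \cref{cor:bits}]
From any state, $\bot$ is reached within $n$ steps with probability at least $2^{-nN}$. So the expected number of steps from any state is at most $L^*=n2^{nN}$. Using $L^*$ for $L$ in \cref{thm:main} gives the size bound.

Algorithm~\ref{alg:keep} makes $n^{O(\log n)}$ calls. Hitting probabilities, and hence basins, are found by solving linear systems. The coefficients in \cref{lem:convert} are evaluated along the syntax tree, so their bit length is polynomial in $N$ and the size of the tree. It remains to find the separator of \cref{thm:separator} for a given $b$.

If $2^b\le\log n$, we try all $n^{O(\log n)}$ sets of the permitted size. Otherwise let $\nu=2^{-b-1}$, start with $S=\emptyset$, and let $X$ be the set of $c\in U$ with $\Pr[\hit(c)<\hit(S)]>\nu$. Add $4/\nu$ independent uniform elements of $X$ to $S$. This adds no state to $X$. By \cref{eq:symmetry} and Markov's inequality, the expected fraction of $X$ that remains is at most $1/4$. So $|X|$ is at least halved with probability at least $1/2$, and if it is not, we undo the step and repeat it. After at most $\log n+1$ successful steps $X$ is empty, and $|S|=O(2^b\log n)=O(4^b)$. With this weaker bound the factor in \cref{lem:basin} is still $t^{O(b)}$, so only the constants in \cref{thm:main} change.

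For the divergence, let $\eta$ be the probability of the lost runs. We may assume $\eta>0$. Then $P=(1-\eta)\sem r+\eta P'$, where $P'$ is the law of the word on a lost run. Let $u$ be the star, with parameter $1/2$, of the uniform mixture of letters, so that $\sem u(w)=(2|\Sigma|)^{-|w|}$. Put $r'=(1-\eta)r+\eta u$. The Markov property gives $\E|w|^2\le2(L^*)^2$. By joint convexity of the divergence and the Cauchy--Schwarz inequality,
\[
D_{\mathrm{KL}}(P\,\|\,\sem{r'})\le\eta\,D_{\mathrm{KL}}(P'\,\|\,\sem u)\le\log(2|\Sigma|)\,\E\big[|w|\,\mathbf 1_{\text{lost}}\big]\le\log(2|\Sigma|)\,L^*\sqrt{2\eta}.
\]
It suffices to run the construction with error $\varepsilon^2\,2^{-\mathrm{poly}(N)}$.
\end{proof}

\begin{proof}[Proof of \cref{cor:counter}]
Let $\theta'>\theta$ be the probability of reaching the target. By Cramer's rule, all reachability probabilities have $\mathrm{poly}(N)$ bits, so $\theta'-\theta\ge2^{-\mathrm{poly}(N)}$. Treat the target as $\bot$ and normalise the chain as in \cref{sec:notation}. This divides the weight of every path from the initial state to the target by $\theta'$. The new chain has polynomial bit size, so its mean length is $2^{\mathrm{poly}(N)}$. Apply \cref{thm:main} with $\varepsilon=\theta'-\theta$. In the original chain, the resulting expression has weight at least $\theta'(1-\varepsilon/2)>\theta$.

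For the lower bound, take the chain underlying \cref{thm:lower}(1), with target $\bot$ and $\theta=1/2$. By \cref{lem:convert}, an unambiguous counterexample of size $s$ gives an SRE of size at most $2s$ within distance $1$.
\end{proof}

\begin{proof}[Proof of \cref{cor:dfa}]
The empty word can be added separately, so we consider non-empty words only. We may assume that one of length at most $\ell$ is accepted, and that every state lies on an accepting path. Let $A$ be the matrix counting the letters between each pair of states. Let $\rho\le|\Sigma|$ be the maximum of $1$ and its spectral radius.

At least $\rho^{\ell-2n}/n^2$ words of length at most $\ell$ are accepted. This is trivial if $\rho=1$ or $\ell\le2n$. Otherwise the entries of $A^{\ell-2n}$ sum to at least $\rho^{\ell-2n}$. The words counted by the largest entry extend to accepted words by a fixed prefix and a fixed suffix, each shorter than $n$.

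Put $z=(1-1/\ell)/\rho$, and let $P(w)$ be proportional to $z^{|w|}$ on the accepted words. Every eigenvalue of $I-zA$ has modulus at least $1/\ell$. By Cramer's rule, the entries of $(I-zA)^{-1}$ are at most $H=((1+|\Sigma|)\ell)^n$. The normalising constant of $P$ therefore lies between $z^n$ and $nH$. Using $(I-zA)^{-2}$ in the same way, the mean length is at most $n^2H^2z^{-n}=\ell^{O(n)}$. Each accepted word of length at most $\ell$ has probability at least $z^\ell/(nH)\ge\rho^{-\ell}/(4nH)$.

The language $P$ has a probabilistic automaton with at most $n+1$ states. Apply \cref{thm:main} with error $\varepsilon'=\varepsilon/(4n^3H\rho^{2n})=\varepsilon\,\ell^{-O(n)}$. The support of the resulting SRE contains only accepted words. It misses at most $4nH\rho^\ell\varepsilon'=\varepsilon\rho^{\ell-2n}/n^2$ of those of length at most $\ell$. Finally, erase the probabilities and replace each $r^*_\alpha$ by $rr^*$. Since the star height is $O(\log n)$, this multiplies the size by $n^{O(1)}$.
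\end{proof}

\end{document}
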